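# Approximation schemes for maximum quadratic assignment with nonnegative Monge matrices and minor-free flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pferschy, Rudolf and Woeginger showed that certain hard maximization problems become easy on Monge matrices. We ask how general this effect is. We study the maximum quadratic assignment problem with a nonnegative $n\times n$ Monge matrix and arbitrary nonnegative flows on a graph that excludes a fixed minor. (A) For fixed $\varepsilon>0$, a $(1-\varepsilon)$-approximation can be found in time $n^{(\log n)^{1+o(1)}}$, up to a factor polynomial in the input length. (B) If the flow graph also has bounded degree, there is an efficient polynomial time approximation scheme. (C) Under the Exponential Time Hypothesis, the time in (A) cannot be reduced to $n^{(\log n)^{1-\delta}}$ for any $\delta>0$, even for forests. The algorithms rest on one structural theorem: for approximate maximization with any nonnegative flows, the indices of a nonnegative Monge matrix can be merged into $(\log n)^{2+o(1)}$ classes.

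*Keywords:* Monge matrix; Quadratic assignment; Approximation scheme; Excluded minor; Exponential Time Hypothesis

## 1. Introduction

A hard problem may become tractable through its combinatorial structure or through its numerical structure. This paper concerns a problem for which neither restriction alone yields an approximation scheme, while the two together do.

An $n\times n$ matrix $C$ is a *Monge matrix* if

$$c_{ij}+c_{rs}\le c_{is}+c_{rj}\qquad\text{for all } i<r,\ j<s. \tag{1}$$

Many problems ask for a heaviest copy of a given pattern in the complete graph weighted by $C$. Their common form is the following.

**Maximum Quadratic Assignment Problem (Max-QAP)**
Given nonnegative integer $n\times n$ matrices $A$ and $C$, where $A$ has zero diagonal, find a permutation $\pi$ that maximizes
$$Z(\pi,C)=\sum_{u,v}a_{uv}\,c_{\pi(u)\pi(v)}.$$

We call the indices of $A$ *vertices* and those of $C$ *locations*. A pair $(u,v)$ with $a_{uv}>0$ is an *arc*, and the undirected graph formed by the arcs is the *flow graph*. Neither matrix has to be symmetric.

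Under Monge-type conditions, several particular flow patterns admit exact solutions.

- Supnick [28] found shortest and longest Hamiltonian cycles for symmetric Monge matrices.
- Pferschy, Rudolf and Woeginger [26] solved the balanced max-cut problem and a bipartite longest path problem. Çela, Deineko and Woeginger [11] extended the cut result to unequal cluster sizes under a monotonicity assumption.
- Burkard, Çela, Rote and Woeginger [9] treated monotone anti-Monge matrices together with certain Toeplitz flows.

In each case an exchange argument, tailored to the pattern, reveals the shape of an optimal solution. This leaves open whether Monge matrices make maximization manageable, as the title of [26] has it, for patterns without any special shape. We show that they do, in the sense of approximation, for all weighted patterns that exclude a fixed minor. This includes all weighted trees and planar graphs.

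For comparison, general Max-QAP has an $O(\sqrt n)$-approximation, and it has no polynomial time $2^{\log^{1-\delta}n}$-approximation unless NP has randomized quasi-polynomial algorithms [21]. Constant factors are known under the triangle inequality [3, 22]. An approximation scheme is known for the longest tour in normed spaces of fixed dimension [6]. The additive schemes of [4, 12] are aimed at dense instances. We know of no earlier approximation scheme for general Monge matrices, even when the flow graph is a tree.

### 1.1. Minor-free flows

Fix a class $\mathcal G$ consisting of all graphs that exclude some fixed minor. Constants hidden in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$ and $\mathcal G$. By poly we denote a polynomial in the input length whose degree does not depend on $\varepsilon$. A matrix is *monotone* if its rows and columns are all nonincreasing, or all nondecreasing.

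**Theorem A.** *For flow graphs in $\mathcal G$ and nonnegative Monge matrices $C$, a $(1-\varepsilon)$-approximation for Max-QAP can be computed in time $n^{O_\varepsilon(\log n\,(\log\log n)^3)}\cdot\mathrm{poly}$. For nonnegative monotone matrices $C$, Monge or not, time $n^{O_\varepsilon(1)}\cdot\mathrm{poly}$ suffices.*

We first merge the locations into few classes, in a way that does not depend on the flows. We then show that an instance with $d$ classes can be approximated in time $2^{O_\varepsilon(d)}\cdot\mathrm{poly}$, whereas the direct dynamic program needs $n^{O(d)}$ states.

### 1.2. Flows of bounded degree

**Theorem B.** *Fix $\Delta$. For flow graphs in $\mathcal G$ of maximum degree at most $\Delta$ and nonnegative Monge matrices $C$, a $(1-\varepsilon)$-approximation for Max-QAP can be computed in time $f(\varepsilon)\cdot\mathrm{poly}$ for some function $f$.*

This covers paths, cycles, binary trees, grids, flow matrices of fixed bandwidth, and disjoint copies of any fixed graph, all with arbitrary nonnegative weights.

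### 1.3. A matching lower bound

The Exponential Time Hypothesis (ETH) asserts that 3-SAT cannot be solved in time subexponential in the number of variables.

**Theorem C.** *Assume ETH. There is an $\varepsilon_0>0$ such that, for every $\delta>0$, no algorithm finds a $(1-\varepsilon_0)$-approximation for Max-QAP with a nonnegative Monge matrix in time $n^{O((\log n)^{1-\delta})}$. This holds even if the flow graph is a forest and all entries are polynomially bounded.*

So the quasi-polynomial time in Theorem A is essentially optimal, and the degree bound in Theorem B cannot be dropped. Remark 5.3 explains why the Monge property, the restriction on the flow graph and the choice of maximization are needed as well.

### 1.4. Organization of the paper

Section 2 contains the structural theorem. Theorems A, B and C are proved in Sections 3, 4 and 5, respectively.

## 2. Compressing a Monge matrix

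Throughout, $1/\varepsilon\ge2$ is an integer, $n\ge4$, and logarithms are binary. It suffices to prove guarantees of the form $1-O(\varepsilon)$. We write $\mathrm{OPT}(C)=\max_\pi Z(\pi,C)$.

A *placement* is an injective partial map from vertices to locations. Its value counts the arcs with both ends placed. By nonnegativity, it extends to a permutation of at least the same value. If each vertex is discarded with probability at most $\eta$, then each arc survives with probability at least $1-2\eta$.

For a partition $\mathcal P$ of the locations into classes, let $C^{\mathcal P}$ be obtained by replacing $c_{ij}$ by the smallest entry in the block formed by the class of $i$ and the class of $j$. Thus $C^{\mathcal P}\le C$.

**Theorem 2.1.** *Given a nonnegative Monge matrix $C$, one can compute in polynomial time a partition $\mathcal P$ with $O_\varepsilon(\log^2n\,(\log\log n)^3)$ classes such that*
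$$\mathrm{OPT}(C^{\mathcal P})\ge(1-\varepsilon)\,\mathrm{OPT}(C)$$
*holds for every nonnegative flow matrix $A$ with zero diagonal.*

Rudolf and Woeginger [27] proved that every nonnegative Monge matrix is a nonnegative combination of 0-1 matrices whose ones form a row, a column, an upper right rectangle or a lower left rectangle. Hence linear programming yields a decomposition

$$c_{ij}=\alpha_i+\beta_j+U_{ij}+L_{ij} \tag{2}$$

with nonnegative terms, in which $U$ and $L^{T}$ are Monge matrices that are nonincreasing in the row index and nondecreasing in the column index.

Let $\hat U_{ij}$ be the entry of $U$ in row $\lceil i/2\rceil$ and column $n+1-\lceil(n+1-j)/2\rceil$. It may be far larger than $U_{ij}$. The next lemma shows that errors of size $\varepsilon\hat U_{ij}$ are nevertheless affordable.

**Lemma 2.2.** $\mathrm{OPT}(\hat U)\le128\,\mathrm{OPT}(U)$.

**Proof.** Take any permutation. Independently for each vertex, call it a tail with probability $1/8$, call it a head with probability $1/8$, and discard it otherwise. Pack the tails to the left end and the heads to the right end, preserving their order.

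Consider an arc $(u,v)$ that was at locations $(i,j)$. With probability $1/64$, $u$ is a tail and $v$ is a head; condition on this event. By Markov's inequality, at least $i/2$ tails precede $u$ with probability at most $1/4$. Otherwise $u$ lands at a location at most $\lceil i/2\rceil$. The symmetric statement holds for $v$. So with total probability at least $1/128$, the arc earns at least $a_{uv}\hat U_{ij}$ from $U$. □

Put $m=\lceil n/2\rceil$. The locations up to $m$ form the left half and the others form the right half. *Outward* means leftward in the left half and rightward in the right half.

**Lemma 2.3.** *The two halves can be cut into $w=O(\varepsilon^{-1}\log n)$ intervals, called windows, for which there is a matrix $R$ with $0\le R\le U+L$ and the following properties.*

(i) *$R_{ij}$ does not decrease when $i$ or $j$ moves outward within its window.*

(ii) *$Z(\pi,U+L-R)\le512\,\varepsilon\,\mathrm{OPT}(C)$ for all $A$ and $\pi$.*

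**Proof.** For each column $j^*=n+1-2^t$, cut the right half into $O(1/\varepsilon)$ intervals on which $U_{\cdot j^*}$ varies by at most $\varepsilon U_{mj^*}$. For each row $i^*=2^t$, cut the left half into $O(1/\varepsilon)$ intervals on which $U_{i^*\cdot}$ varies by at most $\varepsilon U_{i^*m}$. Do the same for $L^T$. All these cuts together define the windows.

Let $m<i\le i'$ lie in one window, let $j$ be any column, and let $j^*$ be the first selected column with $j^*\ge j$. By (1) and the monotonicity of $U$,
$$0\le U_{ij}-U_{i'j}\le U_{ij^*}-U_{i'j^*}\le\varepsilon U_{mj^*}\le\varepsilon\hat U_{ij}.$$
In the same way, $0\le U_{ij}-U_{ij'}\le\varepsilon\hat U_{ij}$ holds for every row $i$ whenever $j'\le j\le m$ lie in one window.

Define $U'_{ij}=U_{i'j'}$ as follows. If $i>m$, then $i'$ is the last location of the window of $i$; otherwise $i'=i$. If $j\le m$, then $j'$ is the first location of the window of $j$; otherwise $j'=j$. Then $U'$ has property (i), and
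$$0\le U_{ij}-U'_{ij}\le\varepsilon\hat U_{ij}+\varepsilon\hat U_{i'j}\le2\varepsilon\hat U_{ij}.$$
Lemma 2.2 gives $Z(\pi,U-U')\le256\,\varepsilon\,\mathrm{OPT}(C)$. Transposing both matrices yields a matrix $L'$ for $L$ with the same properties. Set $R=U'+L'$. □

Monotone dependence can be rounded by a variant of the grouping technique from bin packing [16]. Consider a chain of locations ranked $1,2,\dots$. Cut it greedily into *segments*, where the segment that starts at rank $s$ ends at rank $s+\lfloor\varepsilon(s-1)\rfloor$ or at the end of the chain. The numbers $s-1$ grow by a factor of at least $1+\varepsilon$. So $O(\varepsilon^{-1}\log(2y/x))$ segments meet the ranks in $[x,y]$, for $1\le x\le y$.

**Lemma 2.4.** *The vertices placed on a chain can be rearranged at random so that each is discarded with probability $\varepsilon$, and a survivor of old rank $r$ gets a rank at least $r/2$ in a segment all of whose ranks are at most $r$.*

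**Proof.** Delete the ranks in a uniformly random residue class modulo $1/\varepsilon$, discard their vertices, and close the gaps. The new rank $r'$ of a survivor satisfies
$$r/2\le r-\lceil\varepsilon(r-1)\rceil\le r'\le r-\lfloor\varepsilon(r-1)\rfloor .$$
Its segment ends at a rank at most $r'+\lfloor\varepsilon(r'-1)\rfloor\le r$. □

Cutting every window into segments would give $O_\varepsilon(\log^2n)$ classes for $R$. The remaining task is to include $\alpha$ and $\beta$ without paying further factors of $\log n$.

**Proof of Theorem 2.1.** *The partition.* A *scale* is a power of two not exceeding $n$. Let $\Lambda$ be the number of scales and put $P=4\Lambda/\varepsilon$. Write $\alpha_{(k)}$ for the $k$th largest value of $\alpha$, and likewise for other sequences.

For a scale $k$, the *$k$-type* of a location $i$ consists of its window and the outcomes of the comparisons
$$\alpha_i\ge t\varepsilon\alpha_{(k)},\qquad \beta_i\ge t\varepsilon\beta_{(k)}\qquad(t=1,\dots,1/\varepsilon).$$
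There are at most $t_1=w(1+1/\varepsilon)^2$ different $k$-types. A location is *$k$-prominent* if it is among the $Pk$ outermost locations of its $k$-type. Its *level* is the smallest scale $k$ for which it is $k$-prominent. The largest scale always qualifies.

Let $Q$ be the least power of two with
$$\varepsilon Q\ge\max\{t_1P,\ t_2\},\qquad\text{where } t_2=w\bigl(1+(1+\log Q)/\varepsilon\bigr)^2. \tag{3}$$
Then $\log Q=O_\varepsilon(\log\log n)$.

Two locations lie in the same *cell* if they have the same level $\kappa$ and the same $k$-type for all scales $k\in[\kappa,Q\kappa]$. There are at most $t_2$ cells of level $\kappa$, and each has at most $P\kappa$ locations. Rank each cell from the outside inward and cut it into segments. Within the cell, merge the segments that contain only ranks below $\kappa/(2Q)$. The resulting sets are the classes of $\mathcal P$. Their number is
$$O\bigl(\Lambda\, t_2\,\varepsilon^{-1}\log(PQ)\bigr)=O_\varepsilon\bigl(\log^2n\,(\log\log n)^3\bigr).$$

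*Scales of vertices.* Fix $A$ and an optimal permutation $\pi$, and write $\mathrm{OPT}=\mathrm{OPT}(C)$. Let $a^+_v$ and $a^-_v$ be the total flow out of and into $v$. The first two terms of (2) contribute $a^+_v\alpha_{\pi(v)}+a^-_v\beta_{\pi(v)}$ for each $v$. We call this the *linear value* of $v$.

Put $\mu_k=a^+_{(k)}\alpha_{(k)}+a^-_{(k)}\beta_{(k)}$. Assigning vertices to locations in sorted order, once for $\alpha$ and once for $\beta$, shows that $\sum_{k=1}^n\mu_k\le2\,\mathrm{OPT}$. Since $\mu$ is nonincreasing,
$$\sum_{k\text{ a scale}}k\mu_k\le4\,\mathrm{OPT}. \tag{4}$$

Consider the ranks of $a_v^+,a_v^-,\alpha_{\pi(v)},\beta_{\pi(v)}$ in the four nonincreasingly sorted sequences, with ties broken in a fixed way. The *scale of $v$* is the largest scale that does not exceed any of these ranks. At most $4k$ vertices have scale $k$. Each has linear value at most $\mu_k$, and it loses at most $\varepsilon\mu_k$ when $\alpha_{\pi(v)}$ and $\beta_{\pi(v)}$ are replaced by their minima over the $k$-type of $\pi(v)$.

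*Rearranging the solution.* We modify $\pi$ in three random steps. In the first two, a vertex is discarded if some other vertex moves to the location where it ends up.

Step 1. For each scale $k$ and each $k$-type, take the vertices of scale $k$ on locations of this type that are not $k$-prominent. Send them by an independent uniformly random injection to the $Pk$ prominent locations of the type.

A fixed location receives a vertex of scale $k$ with probability at most $4/P$. So each vertex is discarded with probability at most $4\Lambda/P=\varepsilon$. Every survivor of scale $k$ now has a location of level at most $k$ and of its original $k$-type.

Step 2. The *rim* of a cell of level $\kappa$ consists of its ranks up to $\kappa/Q$. By (3), the rims of level $\kappa$ contain at most $\varepsilon\kappa$ locations in total.

Suppose that a window contains a rim location of level $\kappa$, so that $\kappa\ge2$. The $P\kappa/2$ outermost locations of the window have level at most $\kappa/2$, and hence lie further out than all its locations of level $\kappa$. At most $\varepsilon\kappa$ of them belong to rims, so at least $P\kappa/4$ do not. For each $\kappa$ and each such window, send the vertices on rims of level $\kappa$ to these non-rim locations by an independent uniformly random injection. Again each vertex is discarded with probability at most $4\Lambda/P=\varepsilon$.

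Step 3. Apply Lemma 2.4 in every cell. As the rims are now empty, no survivor lands in a merged segment.

*The value.* Each vertex is discarded with probability at most $3\varepsilon$. The whole final class of a survivor $v$ lies in the window of $\pi(v)$ and is at least as far out as $\pi(v)$. By Lemma 2.3(i), the expected value with respect to $R^{\mathcal P}$ is at least $(1-6\varepsilon)Z(\pi,R)$.

We give up the linear value of two kinds of vertices, defined by their locations after Step 1.

- Vertices on a rim of level $\kappa$. There are at most $\varepsilon\kappa$ of them. Their scales are at least $\kappa$, so each has linear value at most $\mu_\kappa$.
- Vertices of scale $k$ on a location of level below $k/Q$. There are at most $t_1Pk/Q\le\varepsilon k$ of them, each of linear value at most $\mu_k$.

By (4), this costs at most $8\varepsilon\,\mathrm{OPT}$. Every other survivor $v$, say of scale $k$, ends in a cell contained in the $k$-type of $\pi(v)$. Replacing $\alpha$ and $\beta$ by their class minima costs these vertices at most $\sum_k4k\cdot\varepsilon\mu_k\le16\varepsilon\,\mathrm{OPT}$. The discarded vertices have expected linear value at most $3\varepsilon\,\mathrm{OPT}$.

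Extend the placement to a permutation. Each entry of $C^{\mathcal P}$ is at least the sum of the corresponding minima of $\alpha$, $\beta$ and $R$. By Lemma 2.3(ii), the expected value with respect to $C^{\mathcal P}$ is therefore at least $(1-O(\varepsilon))\,\mathrm{OPT}$. □

**Observation 2.5.** *For a nonnegative monotone matrix, the guarantee of Theorem 2.1 holds with $O(\varepsilon^{-1}\log n)$ classes.*

**Proof.** Order all locations in one chain along which the entries do not increase. Take its segments as the classes and apply Lemma 2.4. □

## 3. Minor-free flows

To *guess* an object means to try all its possible values. A graph has *treedepth* at most $h$ if there is a rooted forest on its vertices, with at most $h$ vertices on each root path, such that every edge joins a vertex to one of its ancestors.

The first lemma belongs to the line of work started by Baker [5]. Such deletion results are known (see Dvořák and Sereni [15]). We include the argument because we need an algorithm.

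**Lemma 3.1.** *For $G\in\mathcal G$ one can compute, in time $O_\varepsilon(1)\cdot\mathrm{poly}$, a probability distribution on $O_\varepsilon(1)$ induced subgraphs that miss each vertex with probability at most $2\varepsilon$. Each subgraph comes with a forest showing that its treedepth is $O_\varepsilon(1)$.*

**Proof.** By [13], the vertices can be split in polynomial time into $1/\varepsilon$ sets such that deleting any one of them leaves treewidth $O(1/\varepsilon)$. Delete a random set. Using [8], extend the rest to a chordal graph of clique number $\omega=O(1/\varepsilon)$.

The breadth-first layers of a connected chordal graph with at least one edge have two properties [20]. Each layer induces a chordal graph of smaller clique number. Also, the neighbours that a component of a layer has in the preceding layer form a clique.

Put $q=\omega/\varepsilon$. Delete every $q$th layer with a random offset and recurse in the layers, using one offset for each depth of the recursion. Each vertex is deleted with probability at most $\omega/q=\varepsilon$.

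The survivors of a clique lie on one root path. So the forest of each component of a layer can be attached below the deepest survivor of its clique in the preceding layer, if there is one. Each depth of the recursion multiplies the height by at most $q$, and the final height is at most $q^\omega$. □

Let $X\subset\mathbb Z_{\ge0}^D$ be finite. A subset $Y$ is an *$\eta$-net* of $X$ if every $x\in X$ has some $y\in Y$ with $\|x-y\|_1\le\eta\|x\|_1$. This is an $\ell_1$ counterpart of the approximate Pareto sets of [25].

We need nets of sums of many sets. Rounding after each addition would require a precision that depends on the number of summands, and the next lemma avoids this. Its proof uses hashing as in colour coding [2], together with a steering argument in the spirit of Blackwell [7].

**Lemma 3.2.** *Let $X_1,\dots,X_m\subset\mathbb Z^D_{\ge0}$ be explicitly given sets that contain $0$, and let all vectors of $X=X_1+\dots+X_m$ have $\ell_1$ norm at most $\rho$, where $\rho\ge2$. An $\eta$-net of $X$ of size $2^{O_\eta(D)}\log\rho$, with a representation of each member as a sum, can be computed in time $2^{O_\eta(D)}\cdot\mathrm{poly}$.*

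**Proof.** We repeatedly use that there are $2^{O_\eta(D)}$ nonnegative integer vectors with coordinate sum $O_\eta(D)$.

It suffices to list an $O(\eta)$-net within the time bound. Afterwards, for each power of two $\tau$, we keep one listed vector of norm in $(\tau/2,\tau]$ from each grid cube of side $\eta\tau/D$, and we keep $0$.

Fix $x=\sum x_i\ne0$ with $x_i\in X_i$. Guess its norm up to a factor of two, and rescale so that $D/2<\|x\|_1\le D$. Call $i$ *heavy* if $\|x_i\|_1>\eta$. There are at most $D/\eta$ heavy indices.

Hash the indices into $\lceil D/\eta^2\rceil$ buckets with a universal family of polynomial size [10]. An index shares its bucket with a heavy index other than itself with probability at most $\eta$. So for some hash function, which we guess, replacing all such summands by $0$ changes $x$ by at most $\eta D$. Make this replacement. Guess the set $B$ of buckets that still contain a heavy summand. Each $b\in B$ contains exactly one nonzero summand, which we call $y_b$.

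*Indices outside the buckets of $B$.* Guess a grid cube of side $\eta$ that contains the sum of their summands. A linear program chooses, for each such index $i$, a convex combination of the vectors of norm at most $\eta$ in $X_i$, subject to the total lying in the cube. In a basic solution at most $2D$ indices are fractional. Replace their vectors by $0$. The resulting $\ell_1$ error is at most $3\eta D$.

*The buckets of $B$.* Assume $k=|B|\ge1$. Write each vector as $y=g(y)+\sigma(y)$, where $g$ rounds every coordinate down to a multiple of $\eta^2$. Then
$$V:=\sum_{b\in B}\|\sigma(y_b)\|_2^2\le\eta^2D.$$
Put $s^*=\sum_b\sigma(y_b)$. Guess the vector $s$ obtained by rounding $s^*$ down to multiples of $\eta$, so that $\|s-s^*\|_2\le\eta\sqrt D$.

We run a dynamic program with states $(J,g)$, where $J\subseteq B$ and $g\in\eta^2\mathbb Z_{\ge0}^D$ satisfies $\|g\|_1\le D$. A state stores at most one selection. A selection consists of one vector from $\bigcup_{i\in b}X_i$ for each $b\in J$, such that the rounded parts add up to $g$. Its *error* is the sum of its $\sigma$-parts minus $|J|s/k$. Among all extensions of stored selections by one bucket that lead to a given state, we keep one whose error has least Euclidean norm.

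For the analysis, order $B$ uniformly at random and let $J_i$ consist of the first $i$ buckets. By induction, the state $(J_i,\sum_{b\in J_i}g(y_b))$ stores a selection. Its error $e_i$ depends only on the set $J_i$. Given $J_i$, the next bucket $b$ is uniform in $B\setminus J_i$. Let $\bar\sigma_i$ be the conditional mean of $\sigma(y_b)$. Since the extension by $y_b$ is a candidate,
$$\mathbb E\|e_{i+1}\|_2^2\le\mathbb E\|e_i+\sigma(y_b)-s/k\|_2^2\le\mathbb E\|e_i+\bar\sigma_i-s/k\|_2^2+V/k.$$
The vector $\bar\sigma_i$ is the mean of a sample of size $k-i$ drawn without replacement, so $\mathbb E\|\bar\sigma_i-s^*/k\|_2^2\le V/(k(k-i))$. With $\varphi_i=(\mathbb E\|e_i\|_2^2)^{1/2}$ we obtain
$$\varphi_{i+1}^2\le(\varphi_i+\psi_i)^2+\frac Vk,\qquad\text{where }\ \psi_i=\frac{\eta\sqrt D}{k}+\sqrt{\frac V{k(k-i)}}.$$
Induction gives $\varphi_i\le\sum_{j<i}\psi_j+\sqrt{iV/k}$. Hence $\varphi_k\le\eta\sqrt D+3\sqrt V\le4\eta\sqrt D$.

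The final error $e_k$ is not random. So the sum of the final selection differs from $\sum_by_b$ by at most $5\eta\sqrt D$ in Euclidean norm, and thus by at most $5\eta D$ in $\ell_1$.

List the sums of the two parts for all guesses and all final states. One of them is within $9\eta D\le18\eta\|x\|_1$ of the original vector $x$. □

**Theorem 3.3.** *Let the flow graph be in $\mathcal G$, let $C$ be any nonnegative matrix, and let $\mathcal P$ have $d$ classes. A permutation of value at least $(1-\varepsilon)\,\mathrm{OPT}(C^{\mathcal P})$ can be found in time $2^{O_\varepsilon(d)}\cdot\mathrm{poly}$.*

**Proof.** By trying all subgraphs from Lemma 3.1, we may assume treedepth at most $h=O_\varepsilon(1)$, at the loss of a factor $1-4\varepsilon$.

A *labelling* assigns classes $\ell\in\{1,\dots,d\}$ to some of the vertices, and it is valued according to $C^{\mathcal P}$. It corresponds to a placement if each label $\ell$ is used at most $n_\ell$ times, where $n_\ell$ is the size of the class. For any labelling, let $q_\ell n_\ell$ be the number of vertices labelled $\ell$. Let $p_\ell$ be the sum, over these vertices, of the values of their incident arcs. The labelling has value $\frac12\sum p_\ell$.

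Let $p^*,q^*$ belong to an optimal feasible labelling, of value $Z^*>0$. Guess a power of two $T$ with $Z^*\le T<2Z^*$. Guess the numbers $w_\ell$ obtained by rounding $p_\ell^*$ up to multiples of $T/d$. Since $\sum w_\ell\le3T$, there are $2^{O(d)}$ choices. The *signature* of a labelling is the vector $(p_\ell,w_\ell q_\ell)_{\ell\le d}$. The optimal signature has $\ell_1$ norm at most $5T$.

Suppose that a labelling has a signature within $\delta$ of the optimal one. Then its value is at least $Z^*-\delta$. From each overfull class, discard the excess vertices of least incident value. Since $q_\ell^*\le1$, the loss is at most
$$\sum_{\ell:\,q_\ell>1}p_\ell\Bigl(1-\frac1{q_\ell}\Bigr)\le\sum_\ell|p_\ell-p^*_\ell|+\sum_\ell w_\ell|q_\ell-q_\ell^*|\le\delta .$$
So it suffices to compute an $O(\varepsilon)$-net of all signatures, repair each of its labellings, and return the best one. We scale the signatures to integer vectors of polynomial bit length.

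A signature is a sum of nonnegative contributions of vertices and arcs. Charge each arc to its lower end in the forest. For a vertex $v$ and a labelling $\lambda$ of its proper ancestors, let $X(v,\lambda)$ be the set of possible total contributions of the subtree of $v$. This set contains $0$, and
$$X(v,\lambda)=\bigcup_{\lambda'}\Bigl(x(v,\lambda')+\sum_{u\text{ a child of }v}X(u,\lambda')\Bigr).$$
Here $\lambda'$ runs over the $d+1$ extensions of $\lambda$ to $v$, and $x(v,\lambda')$ is the contribution charged to $v$.

The $\ell_1$ norm is additive on nonnegative vectors. So sums, unions and nonnegative translates of nets are nets of the same precision. Apply Lemma 3.2 with $\eta=\varepsilon/(h+1)$ from the leaves upward, and finally to the sum over the roots. The resulting precision is $(1+\eta)^{h+1}-1=O(\varepsilon)$. There are $O(n(d+1)^h)$ applications, each to sets of size $2^{O_\varepsilon(d)}\cdot\mathrm{poly}$. □

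**Proof of Theorem A.** Apply Theorem 3.3 to the partition from Theorem 2.1 or from Observation 2.5. □

## 4. Flows of bounded degree

Here the flow graph breaks into small components. Those of small value are handled by a linear program. Those of large value fit into an instance of polylogarithmic size, on which Theorem A is fast. Constants in this section may also depend on $\Delta$.

**Proof of Theorem B.** Compute the partition of Theorem 2.1, with $d=O_\varepsilon(\log^3n)$ classes, and guess the best subgraph from Lemma 3.1. A graph of treedepth $h$ has no path on $2^h$ vertices. Since the degree is bounded, every component has at most $s=O_\varepsilon(1)$ vertices.

Consider an optimal feasible labelling of this subgraph, of value $Z^*>0$. Guess a power of two $T$ with $Z^*\le T<2Z^*$, and put $\rho=2s(d+1)^s/\varepsilon$. For some $t\in\{1,\dots,1/\varepsilon\}$, the components with values in $(T/\rho^{t+1},\,T/\rho^t]$ contribute at most $\varepsilon Z^*$. Guess $t$. Let $Z_1$ and $Z_2$ be the total values of the components below and above this interval, respectively. At most $k=\rho^t$ components lie above it.

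*Components of small value.* Solve the linear program that chooses, for each component, a convex combination of its labellings of value at most $T/\rho^{t+1}$. It maximizes the total value subject to the $d$ class capacities. In a basic optimal solution at most $d$ components are fractional. Leave them unlabelled. As $d/\rho^{t+1}\le\varepsilon$, we obtain a placement $\pi_1$ of value at least $Z_1-\varepsilon T$ with respect to $C^{\mathcal P}$.

*Components of large value.* Number the vertices within each component. A word in $\{0,\dots,d\}^s$ then defines a labelling of any component, where $0$ means unlabelled and surplus letters are ignored. For each word, retain the $k$ components on which it has the highest value. From each class, retain $sk$ locations. In both cases retain all if there are fewer.

If one of the components of large value was not retained, its word can be transferred to an unused retained component. This neither lowers the value nor uses more locations of any class. So the retained vertices have a placement on the retained locations of value at least $Z_2$.

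Retain further vertices or locations until both numbers equal some
$$n'\le sk(d+1)^s=\varepsilon\rho^{t+1}/2 .$$
A principal submatrix of $C$ is Monge. So Theorem A gives a placement $\pi_2$ for this small instance of value at least $(1-\varepsilon)Z_2$.

*Combining the two.* Delete from $\pi_1$ every component that contains a retained vertex or uses a retained location. At most $2n'$ components are affected, so the value with respect to $C^{\mathcal P}$ drops by at most $2n'T/\rho^{t+1}\le\varepsilon T$. The rest of $\pi_1$ together with $\pi_2$ is a placement of value at least $(1-O(\varepsilon))\,\mathrm{OPT}(C)$.

The linear program has at most $n(d+1)^s=O_\varepsilon(n^2)$ variables. Since $\log n'=O_\varepsilon(\log\log n)$, the call to Theorem A takes time $2^{O_\varepsilon((\log\log n)^3)}\cdot\mathrm{poly}=O_\varepsilon(n)\cdot\mathrm{poly}$. □

## 5. A matching lower bound

We use a standard consequence of the sparsification lemma [19], Dinur's PCP theorem of quasi-linear size [14], and the linear-size gap-preserving reductions from 3-SAT to vertex cover in [23].

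**Proposition 5.1.** *Assume ETH. There is a $\gamma>0$ such that, for every $\delta>0$, the following two cases cannot be distinguished in time $2^{O(N^{1-\delta})}$ for a graph $F$ with $N$ edges and an integer $q\le N$.*

(i) *Some $q$ vertices cover all edges.*

(ii) *Any $q$ vertices cover at most $(1-\gamma)N$ edges.*

We encode such an instance with $n=2^{O(\sqrt N)}$ locations. Put $s=\lceil\sqrt N\rceil$ and identify the edges of $F$ with distinct pairs $(r,t)\in\{1,\dots,s\}^2$. The index $t$ will select a window, and the index $r$ will select a value of $\beta$ in (2).

Let $K$ be a large integer constant, and set
$$M=K^{2s},\qquad g_r=M^5K^{2r}\quad(1\le r\le s),\qquad \ell_\tau=M^9K^{2\tau}\quad(1\le\tau\le2s).$$

*The flows.* Each vertex of $F$ becomes a *hub*. For each edge $(r,t)$ and each of its two ends, we create a group of $g_r$ *agents*. Each of these agents has

- a *hub arc* of weight $2/(M^3g_r)$, coming from the hub of that end;
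- an *$r$-arc* of weight $K^r/(M^2g_r)$, coming from a private leaf;
- for each $\tau\in\{2t-1,2t\}$, a total of $\ell_\tau/g_r$ *arcs of kind $\tau$*, each of weight $M^{-9}K^{-\tau}$ and going to a private leaf.

The flow graph is a forest.

*The matrix.* The locations form consecutive intervals $W_0,\dots,W_{s+2}$. The length of each is $4s\ell_{2s}$ plus the number of vertices above. We add isolated vertices to match the number of locations. Choose pairwise disjoint sets $S_{r,t}\subseteq W_t$ of size $g_r$, one for each edge $(r,t)$. The matrix $C$ is the sum of the following matrices, whose other entries are zero.

| Matrix | Entry | Rows | Columns |
|---|---|---|---|
| $H$ | $M^3$ | the first $q$ | $W_{s+1}\cup W_{s+2}$ |
| $B_r$ | $M^2K^{-r}$ | all | $\bigcup_tS_{r,t}$ |
| $E_{2t-1}$ | $K^{-(2t-1)}$ | $W_t\cup\dots\cup W_{s+2}$ | the first $4s\ell_{2t-1}$ |
| $E_{2t}$ | $K^{-2t}$ | $W_0\cup\dots\cup W_t$ | the last $4s\ell_{2t}$ |

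Each summand is constant on full columns, on an upper right rectangle or on a lower left rectangle. So $C$ is a nonnegative Monge matrix.

We call *intended* the earnings of hub arcs from $H$, of $r$-arcs from $B_r$, and of arcs of kind $\tau$ from $E_\tau$.

**Lemma 5.2.** *For every permutation, the unintended earnings add up to $O(N/K)$, with an absolute constant.*

**Proof.** The entries of $\sum E_\tau$ are at most $1$, and those of $\sum B_r$ are at most $M^2$.

The hub arcs have total weight $4N/M^3$, so they earn $O(N/M)$ outside $H$.

The $r$-arcs, over all $r$, have total weight at most $2N/M$. This bounds their earnings from $\sum E_\tau$. At most $q$ of them earn from $H$, and each of these earns at most $M^{-4}$. For $r'\ne r$, at most $2s\,g_{\min(r,r')}$ of the $r$-arcs earn from $B_{r'}$, each the amount $K^{r-r'}/g_r$. This totals at most $2sK^{-|r-r'|}$.

The arcs leaving one agent have total weight at most $2M^{-4}$. At most $q$ agents occupy rows of $H$, so such arcs earn at most $2N/M$ from $H$. The matrix $\sum B_r$ has at most $NM^6$ nonzero columns, so they earn at most $NM^6\cdot M^{-9}\cdot M^2=N/M$ from it. For $\tau'\ne\tau$, at most $4s\,\ell_{\min(\tau,\tau')}$ arcs of kind $\tau$ earn from $E_{\tau'}$, each the amount $M^{-9}K^{-\tau-\tau'}$. This totals at most $4sK^{-|\tau-\tau'|}$.

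Summing the geometric series gives $O(s^2/K+N/M)=O(N/K)$. □

**Proof of Theorem C.** Call a hub *active* if it occupies one of the first $q$ locations. Consider the intended earnings of an agent of the edge $(r,t)$, in units of $1/g_r$.

- Its outgoing arcs earn at most $2$ if it lies in $W_t$, and at most $1$ otherwise.
- Its $r$-arc earns $1$ if it lies in some $S_{r,t'}$, and nothing otherwise.
- Its hub arc earns $2$ if the hub is active and the agent lies in $W_{s+1}\cup W_{s+2}$, and nothing otherwise.

So the agent earns at most $3$ units. It earns at most $2$ unless its hub is active or it lies in $S_{r,t}$. Since $S_{r,t}$ holds only $g_r$ agents, the two groups of an edge earn at most $6$ in total, and at most $5$ if neither hub is active. In case (ii) of Proposition 5.1, Lemma 5.2 therefore gives $\mathrm{OPT}(C)\le(6-\gamma/2)N$ once $K$ is large enough.

In case (i), make the hubs of a vertex cover active and put their agents into $W_{s+1}$. Each edge $(r,t)$ has at most one further group, which we put into $S_{r,t}$. Place the heads of the arcs of odd kind directly after the first $q$ locations, in order of increasing $\tau$. Place those of even kind from the right end, in the same order. They all lie in the columns of their matrices $E_\tau$, because
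$$q+\sum_{\tau'\le\tau}2s\ell_{\tau'}\le4s\ell_\tau .$$
Every agent now earns $3$ units, so $\mathrm{OPT}(C)\ge6N$.

Hence a $(1-\gamma/13)$-approximation distinguishes the two cases. We have $M\le n=2^{O(\sqrt N)}$, and multiplying $A$ and $C$ by fixed powers of $M$ makes all entries polynomially bounded integers. For $0<\delta\le1$, time $n^{O((\log n)^{1-\delta})}$ is $2^{O(N^{1-\delta/2})}$. This contradicts Proposition 5.1. □

**Remark 5.3.** (1) By Theorems 3.3 and C, the number of classes in Theorem 2.1 cannot be reduced to $O_\varepsilon(\log^{2-\delta}n)$ for any $\delta>0$, unless ETH fails.

(2) Without the Monge property, Max-QAP is APX-hard even when the flow graph is a cycle [24].

(3) Without an excluded minor, it is APX-hard for Monge matrices and maximum degree three. Indeed, max-cut is APX-hard on cubic graphs [1]. Double the number of vertices by adding isolated ones, and use the Monge matrix with $c_{ij}=1$ if $i$ and $j$ lie in different halves and $c_{ij}=0$ otherwise.

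(4) The minimization problem admits no approximation ratio in polynomial time unless P = NP, even for trees of maximum degree three. For the Monge matrix $c_{ij}=\max\{0,|i-j|-b\}$, the minimum is zero exactly when the flow graph has bandwidth at most $b$. Deciding this is NP-complete for such trees [17].

(5) Theorem B cannot be improved to a fully polynomial scheme unless P = NP. Take a 3-Partition instance $x_1\le\dots\le x_n$ [18], the Monge matrix $c_{ij}=x_n^2-x_ix_j$, and unit flows on disjoint triangles. Maximizing $Z$ minimizes the sum of the squared triple sums. So the exact problem is strongly NP-hard.
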